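# Exact 2-Layer Restricted Boltzmann Machine Representation of Matrix Product States

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Zheng, Bernevig and Sierra showed that a matrix product state (MPS) on $N$ unit cells can be approximated by a 2-layer restricted Boltzmann machine with $\mathcal O(N)$ hidden spins, with an error linear in $N$. We give a short, self-contained proof of their theorem in which the error is zero. Each nonzero entry of the MPS tensor gets one spin in the second hidden layer, carrying an integer charge. The first hidden layer fixes the total charge, and the charges are chosen so that this selects a single entry. The only identity needed is the finite geometric series. All weights and biases are finite and explicit.

## Introduction

Restricted Boltzmann machines (RBMs) with complex parameters are widely used as variational wave functions [1], so it is natural to ask which tensor network states they can represent. This paper concerns the *2-layer RBM*,

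$$
f(s)=\sum_{h,g}\exp\Big(\sum_{i,j}W^1_{ij}s_ih_j+\sum_{j,p}W^2_{jp}h_jg_p+\sum_i b^0_is_i+\sum_j b^1_jh_j+\sum_p b^2_pg_p\Big).\tag{1}
$$

Here (i) the $s_i$ are the visible spins; (ii) the $h_j\in\{0,1\}$ form the first hidden layer; (iii) the $g_p\in\{0,1\}$ form the second hidden layer; (iv) the weights $W$ and biases $b$ are complex numbers. In other words, the exponent consists of one-spin terms and of products of a first-layer spin with a spin outside that layer.

He, Zheng, Bernevig and Sierra [2] proved that any MPS of finite bond dimension is approximated by Eq. (1) with $\mathcal O(N)$ hidden spins. They split the MPS tensor into four nonnegative parts and approximate each using the universality theorem of Le Roux and Bengio [3] and Pinsker's inequality. They then recombine the parts with three-spin gadgets and propagate the error along the chain.

Two earlier arguments apply to general tensor networks. Gao and Duan [4, Theorem 3] obtain an exact representation by compiling each tensor into a quantum circuit and simulating its gates. The shortest argument we know is that of Huang and Moore [5, Theorem 2], who approximate each tensor by a 1-layer RBM and then contract. For the approximation step they appeal to a complex modification of the proof in Ref. [3], which adds hidden spins one at a time and sends their parameters to infinity.

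Our purpose is to replace all of this by one explicit identity, Lemma A.1. It needs no universality theorem, circuit decomposition, limit or error estimate, and it treats positive, negative and complex entries alike.

Several ingredients come from earlier work. One hidden spin per nonzero entry is used in Refs. [3, 5], and virtual indices become hidden spins in Refs. [2, 4, 5]. Imposing a linear constraint by a Fourier sum is standard: Ref. [4] does so for parity, and Ref. [2] for Clebsch–Gordan coefficients and for the total spin. A related device is Clark's simulation of a $K$-valued hidden unit by two layers of $K$ and $\lceil\log_2K\rceil$ binary units [6]. What we add, and have not seen in this setting, is a choice of charges for which *one* linear constraint reproduces an arbitrary tensor exactly.

## 2-Layer RBM for the AKLT State

We first illustrate the construction on the spin-1 AKLT state [7]. The general proof does not depend on this example. The MPS matrices are

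$$
A^{-1}=\sqrt{\tfrac23}\,\sigma^+,\qquad A^{0}=-\sqrt{\tfrac13}\,\sigma^3,\qquad A^{1}=-\sqrt{\tfrac23}\,\sigma^- ,
$$

with rows and columns labeled by $L,R\in\{0,1\}$.

*1. Tensor Entries as Charges:* Give the entry $A^s_{LR}$ the charge $c=16+4s+2L+R$ and call it $a_c$. The twelve charges are $12,\dots,23$, and the nonzero entries are

$$
a_{13}=\sqrt{\tfrac23},\qquad a_{16}=-\sqrt{\tfrac13},\qquad a_{19}=\sqrt{\tfrac13},\qquad a_{22}=-\sqrt{\tfrac23}.
$$

*2. Selecting an Entry:* Introduce spins $z_e\in\{0,1\}$ for $e=13,16,19,22$. The total charge $\sum_e ez_e$ is $0$ if all four vanish, and at least $29$ if two or more equal $1$. Hence, for $12\le c\le 23$,

$$
a_c=\sum_z\delta\Big(\sum_e ez_e-c\Big)\prod_e a_e^{z_e},\qquad 
\delta(t)=\frac1{128}\sum_{h=0}^{127}e^{2\pi \mathrm i\,ht/128}\quad(|t|<128).\tag{2}
$$

*3. The Chain:* Take one copy of Eq. (2) per site and sum over the virtual indices. The seven binary digits of $h$ form the first hidden layer. The four spins $z_e$ and the virtual index form the second. This uses more hidden spins than the tailored construction of Ref. [2], but it uses no special property of the AKLT state.

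## MPS by 2-Layer RBM

The same three steps apply to any MPS. Suppose the tensor $A^S_{LR}$ has physical dimension $2^n$, bond dimension $2^m$ and $K\geq1$ nonzero entries. In the appendix we construct a 2-layer RBM such that

$$
f(S_1,\dots,S_N)=\operatorname{Tr}\big(A^{S_1}\cdots A^{S_N}\big)\tag{3}
$$

for every configuration. Per unit cell, it has $n+2m+1+\lceil\log_2K\rceil$ spins in the first hidden layer and $K+m$ in the second. These numbers never exceed those of Ref. [2], even for sparse tensors. The theorem of Ref. [2] therefore follows with its exact layer sizes and with zero error (Corollary A.3).

## Conclusion

Every MPS is exactly a 2-layer RBM with $\mathcal O(N)$ hidden spins, as a consequence of a single Fourier sum. The machine is local and translationally invariant. Its weights are purely imaginary, and the values of the nonzero tensor entries appear only in the second-layer biases. The approximate construction of Ref. [5] retains two advantages: its weights are real, and it saves a logarithmic number of hidden spins per unit cell.

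---

## Appendix A. MPS by 2-Layer RBM

This appendix contains the whole proof and uses no outside results. The steps are:

1. Write one tensor as a sum over hidden spins (Lemma A.1).
2. Multiply these sums along the chain (Theorem A.2).
3. Match the layer sizes stated in Ref. [2] (Corollary A.3).

### Conventions

The unit cells are $x=1,\dots,N$, with $x+N\equiv x$. As in Ref. [2], the physical index $S_x$ is an integer with $n\ge1$ binary digits, which are the visible spins. The virtual index $L_x$ is an integer with $m$ binary digits. Other dimensions are covered by padding the tensor with zeros.

Put $r=n+2m$ and $B=2^r$. Define the *charge* of the entry $A^S_{LR}$ by

$$
c(S,L,R)=B+2^{2m}S+2^mL+R.\tag{A1}
$$

In binary, this is a leading $1$ followed by the digits of $S$, $L$ and $R$. Each integer $c$ with $B\le c<2B$ is therefore the charge of exactly one entry, which we call $a_c$.

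Let $E=\{c:a_c\ne0\}$ and $K=|E|$. We assume $K\ge1$, since otherwise the state vanishes. Fix any power of two

$$
M=2^q\ge 2BK .
$$

For $e\in E$, fix a complex number $\beta_e$ with $\exp\beta_e=a_e/M$.

### An Identity for a Single Tensor

**Lemma A.1.** *For every integer $c$ with $B\le c<2B$,*

$$
a_c=\sum_{z\in\{0,1\}^E}\ \sum_{h=0}^{M-1}\exp\Big[\frac{2\pi\mathrm i}{M}\,h\Big(\sum_{e\in E}ez_e-c\Big)+\sum_{e\in E}\beta_ez_e\Big].\tag{A2}
$$

*Proof.* Both $c$ and the total charge $\sum_e ez_e$ are integers in $[0,M)$. The geometric sum over $h$ therefore gives a factor $M$ when they are equal, and $0$ otherwise.

If no $z_e$ equals $1$, the total charge is $0<c$. If two or more equal $1$, it is at least $2B>c$. So the only term that can survive has $z_c=1$ and all other $z_e=0$.

If $c\in E$, this term equals $M\exp\beta_c=a_c$. If $c\notin E$, no term survives, and $a_c=0$. ∎

### MPS Represented by a 2-Layer RBM

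**Theorem A.2.** *The function $\operatorname{Tr}(A^{S_1}\cdots A^{S_N})$ is exactly a 2-layer RBM with $qN$ spins in the first hidden layer and $(K+m)N$ spins in the second. Here $q$ is any integer with $q\ge r+1+\log_2K$.*

*Proof.* The condition on $q$ says that $2^q\ge2BK$. Put $c_x=c(S_x,L_x,L_{x+1})$, so that the trace equals $\sum_{\{L_x\}}\prod_x a_{c_x}$. Applying Lemma A.1 to each factor gives

$$
\operatorname{Tr}\big(A^{S_1}\cdots A^{S_N}\big)=\sum_{\{h_x\},\{z_{x,e}\},\{L_x\}}\exp\sum_{x=1}^N\Big[\frac{2\pi\mathrm i}{M}\,h_x\Big(\sum_{e\in E}ez_{x,e}-c_x\Big)+\sum_{e\in E}\beta_ez_{x,e}\Big].\tag{A3}
$$

Take the $q$ binary digits of each $h_x$ as the first hidden layer. Take the spins $z_{x,e}$ and the $m$ binary digits of each $L_x$ as the second.

Now $h_x$ is linear in its digits, and by Eq. (A1), $c_x$ is affine in the digits of $S_x$, $L_x$ and $L_{x+1}$. Every term of the exponent is thus a multiple of a single spin, or of a first-layer spin times a visible or second-layer spin. So Eq. (A3) has the form of Eq. (1). ∎

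It remains to compare with the final theorem in Appendix D of Ref. [2]. Count the entries of $A$ with positive real part, with negative real part, with positive imaginary part, and with negative imaginary part. Let $k$ be the largest of these four numbers. The layer sizes in that theorem are given by

$$
H_1=36kr^2+6r^2+36k^2r+54kr+8r+6k^2+8k+1,\qquad H_2=6rk+r+2k+2 .
$$

**Corollary A.3** (the theorem of Ref. [2], with zero error). *Let $\Psi$ be the normalized MPS wave function with tensor $A$ on $N$ unit cells. There is a 2-layer RBM with $nN$ visible spins, $H_1N$ first-layer spins and $(H_2+m)N$ second-layer spins whose normalized wave function $\Psi_{\mathrm{RBM}}$ satisfies*

$$
\max_{\{S_x\}}\big|\Psi(\{S_x\})-\Psi_{\mathrm{RBM}}(\{S_x\})\big|=0 .
$$

*In particular, the error is at most $N\epsilon$ for every $\epsilon>0$.*

*Proof.* Every nonzero entry is included in at least one of the four counts, so $K\le4k$. Hence

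$$
r+1+\log_2K\le r+1+4k\le H_1,\qquad J:=H_2-K\ge0 .
$$

Apply Theorem A.2 with $q=H_1$ to the tensor $2^{-J}A$, which also has $K$ nonzero entries. In each unit cell, add $J$ second-layer spins with zero weights and biases. Summing over them multiplies the amplitude by $2^{JN}$.

The resulting machine has the required layer sizes and equals $\operatorname{Tr}(A^{S_1}\cdots A^{S_N})$. The two wave functions agree before normalization, so they agree after it. ∎
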